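# Comparison of non Gaussian Noise Models for Images of Low Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function from a ball of the Besov space $B^\alpha_{p,q}$ on $[0,1]^d$ is observed at $n$ pixels with independent additive errors. We ask when data with error law $P$ can be converted, up to a vanishing total variation error, into data with error law $Q$. For $d/p<\alpha\le d/2$ the criterion involves only the first $\lfloor d/(2\alpha)\rfloor$ derivatives of the shift model of one pixel. It is necessary for arbitrary laws. It is sufficient for arbitrary $P$ and any $Q$ of finite variance, after an arbitrarily small Cauchy perturbation of $Q$. If in addition $\alpha>d/4$, the infimum of the Gaussian noise levels obtainable from a log-concave law is the Lipschitz constant of its Gaussian quantile transform. In the latter range we also find the critical constant for converting unknown, bounded, centred, non identically distributed errors into a given regular noise.

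**Key Words and Phrases.** Besov spaces, non Gaussian noise, minimax risk, Le Cam deficiency, convex order, dispersive order.

## 1 Introduction

This paper studies when one noise is asymptotically at least as favourable as another for all bounded losses at once. Götze and Zalesky [7] examined which Gaussian risk bounds for linear, threshold and quantization estimators survive a change of the error law. We consider the question behind theirs: when does *every* procedure for one noise have a counterpart for the other?

Let $1\le p\le\infty$, $0<q\le\infty$, $\alpha>0$, and let $r>\alpha$ be an integer. Write $w_r(f,t)_p$ for the $r$-th modulus of smoothness on $[0,1]^d$. We fix $M>0$ and consider the Besov ball $\mathcal B$ given, with the usual change for $q=\infty$, by

$$\|f\|_{L^p}+\Big(\int_0^1[t^{-\alpha}w_r(f,t)_p]^q\,t^{-1}dt\Big)^{1/q}\le M .$$

The cube is divided into $n=2^{dl}$ dyadic pixels, and $f_j$ is the mean of $f$ over pixel $j$. We observe

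$$y_j=f_j+\xi_j ,$$

where the $\xi_j$ are independent. Their laws belong to a known class $\Theta$ and may differ from pixel to pixel. Let $Q_h$ be the law $Q$ shifted by $h$, and let $\|\mu\|$ be the total mass of $|\mu|$. Following Le Cam (1964), define the deficiency

$$\delta_n(\Theta,Q)=\inf_{\mathcal K}\ \sup_{f\in\mathcal B}\ \sup_{\xi}\ \tfrac12\Big\|\mathcal K\mathcal L(y)-\bigotimes_jQ_{f_j}\Big\| ,$$

where $\mathcal K$ runs over Markov kernels. For $\Theta=\{P\}$ we write $\delta_n(P,Q)$. For every loss with values in $[0,1]$, the minimax risks in the two models satisfy

$$\mathbf R_n(\Theta)\le \mathbf R_n(Q)+\delta_n(\Theta,Q).$$

For smooth functions the comparison is governed by Fisher information. Continuing the work of Brown and Low (1996) and Nussbaum (1996), Grama and Nussbaum (2002) proved asymptotic equivalence to a Gaussian model for $d=1$, Hölder smoothness above $1/2$ and a known, sufficiently regular density. Cai and Zhou (2009) treated bin medians under unknown symmetric noise and smoothness above $3/4$. At smoothness $1/2$ several classical equivalences break down (Brown and Zhang (1998)). Lou, Bresler and Pananjady (2024) convert single observations from certain location families without any smoothness assumption. We know of no earlier general criterion for $\alpha\le d/2$, although this range includes planar images of smoothness one.

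We give such a criterion for $d/p<\alpha\le d/2$. It is an order $P\succeq_kQ$ with $k=\lfloor d/(2\alpha)\rfloor$. For regular densities $g$ it is the convex order of the vectors $(g'/g,\dots,g^{(k)}/g)$.

Theorem 2.2 needs no regularity, but its sufficiency part assumes that $Q$ has finite variance and perturbs $Q$ slightly. For regular laws, Theorem 2.3 gives the exact critical noise level when $k=1$ or one of the laws is Gaussian. Corollary 2.4 evaluates this level for $k=1$, log-concave errors and a Gaussian target. Theorem 2.5 treats unknown errors with different laws. For $\alpha<d/p$, which includes the spaces of discontinuous functions in [7], the criterion becomes divisibility under convolution (Proposition 2.6). We do not settle the line $\alpha=d/p$ or the behaviour exactly at a critical noise level.

The main difficulty is sufficiency. The usual method subtracts a preliminary estimate of accuracy $\eta$ and converts each pixel separately. If $k$ derivatives are matched, this requires $n\eta^{2k+2}\to0$. Since $\eta$ is at best of order $n^{-\alpha/(2\alpha+d)}$, the method needs $\alpha>d/(2k)$, and so it fails throughout the range where $k$ is the right order. We remove the effect of the preliminary estimate by a joint randomization of small blocks of pixels.

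## 2 Results.

**The local order.**

A *rule* is a finite family $\phi=(\phi_i)$ of nonnegative $C^\infty$ functions on the line, with bounded derivatives and $\sum_i\phi_i=1$. Under $P_h$ it takes action $i$ with probability $\int\phi_i\,dP_h$. The derivatives of these probabilities at $h=0$ form the array

$$\Big(\int\phi_i^{(a)}dP\Big)_{i,\ 0\le a\le k}.$$

We write $P\succeq_kQ$ if every array obtainable under $Q$ is a limit of arrays obtainable under $P$.

Call $P$ *regular* if it has a positive $C^\infty$ density $g_P$ and all the functions $s_{P,a}=(-1)^ag_P^{(a)}/g_P$ have finite moments of every order under $P$. Gaussian, logistic and Student laws are regular. Put $S_P=(s_{P,1},\dots,s_{P,k})(\xi)$ with $\xi\sim P$. We write $U\le_{cx}V$ if $\mathbf E\Psi(U)\le\mathbf E\Psi(V)$ for all convex $\Psi$. For a log-concave density with distribution function $F_P$, put $L_P=g_P\circ F_P^{-1}$ on $(0,1)$.

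**Lemma 2.1** *(i) For regular laws, $P\succeq_kQ$ if and only if $S_Q\le_{cx}S_P$.*

*(ii) For laws with log-concave densities, $P\succeq_1Q$ if and only if $L_P\ge L_Q$.*

The lemma belongs to the classical theory of a single observation. Local comparison through scores is treated by Torgersen (1991). The condition in (ii) is the dispersive order, which Lehmann (1988) used for monotone decision problems. Our contribution is the passage to all decision problems for the whole image.

**Arbitrary known noise.**

Let $C_\epsilon$ be the centred Cauchy law with scale $\epsilon$.

**Theorem 2.2** *Assume that $d/p<\alpha\le d/2$, and put $k=\lfloor d/(2\alpha)\rfloor$. Let $P$ and $Q$ be arbitrary laws.*

*(i) If $P\succeq_kQ$ fails, then $\liminf\delta_n(P,Q)>0$. If moreover $\alpha<d/(2k)$, then $\delta_n(P,Q)\to1$.*

*(ii) If $Q$ has finite variance, then*

$$P\succeq_kQ\quad\Longleftrightarrow\quad\delta_n(P,Q*C_\epsilon)\to0\ \text{ for every }\epsilon>0 .$$

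**Exact noise levels.**

Let $Q^\lambda$ be the law of $\lambda\xi$ for $\xi\sim Q$, and put $\lambda_k=\inf\{\lambda>0: P\succeq_kQ^\lambda\}$, with $\inf\emptyset=\infty$.

**Theorem 2.3** *Let $\alpha$ and $k$ be as in Theorem 2.2, and let $P,Q$ be regular.*

*(i) If $S_Q\le_{cx}tS_P$ for some $0<t<1$, then $\delta_n(P,Q)\to0$.*

*(ii) Suppose that $k=1$, or that one of the two laws is centred Gaussian. Then $\delta_n(P,Q^\lambda)\to0$ for $\lambda>\lambda_k$, and $\liminf\delta_n(P,Q^\lambda)>0$ for $0<\lambda<\lambda_k$.*

Denote the standard normal density and distribution function by $\varphi$ and $\Phi$.

**Corollary 2.4** *Assume that $\max\{d/p,d/4\}<\alpha\le d/2$, and let $P$ have any log-concave density. Put*

$$\lambda_*=\sup_{0<u<1}\frac{\varphi(\Phi^{-1}(u))}{g_P(F_P^{-1}(u))}=\operatorname{Lip}(F_P^{-1}\circ\Phi).$$

*Then $\delta_n(P,\mathcal N(0,\lambda^2))\to0$ for $\lambda>\lambda_*$, and its lower limit is positive for $0<\lambda<\lambda_*$.*

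**Remarks.** (i) For logistic and Laplace errors $\lambda_*=\infty$. In this range they cannot be converted into Gaussian errors of any fixed variance.

(ii) For the uniform law on an interval of length one, $\lambda_*=(2\pi)^{-1/2}$. This exceeds its standard deviation, although its Fisher information is infinite.

**Unknown noise.**

Let $\Theta_R$ be the class of all centred laws on $[-R,R]$.

**Theorem 2.5** *(i) Assume that $\max\{d/p,d/4\}<\alpha\le d/2$, and let $Q$ be regular. If $\sup|g_Q'/g_Q|<1/R$, then $\delta_n(\Theta_R,Q)\to0$. If $\sup|g_Q'/g_Q|>1/R$, then $\liminf\delta_n(\Theta_R,Q)>0$.*

*(ii) If $\alpha\le d/4$, then $\liminf\delta_n(\Theta_R,Q)>0$ for every $Q$.*

*(iii) Let $\Theta$ consist of all centred laws with $\mathbf E\Psi(\xi)\le R$, where $\Psi:\mathbb R\to[0,\infty)$ is continuous and $\Psi(0)<R$. If $\alpha\le d/2$, then $\liminf\delta_n(\Theta,Q)>0$ for every $Q$.*

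**Remarks.** (i) In the range of part (i), unknown errors bounded by $R$ can be converted into i.i.d. logistic errors of any scale above $R$, and of no scale below $R$.

(ii) Part (iii) covers bounds on polynomial and exponential moments.

**Discontinuous images.**

The following consequence of the invariance argument of Boll (1955) is included for comparison.

**Proposition 2.6** *If $\alpha<d/p$, then $\delta_n(P,Q)\to0$ if and only if $Q=P*\nu$ for some probability measure $\nu$.*

Finally, we show that each change of the order $k$ matters.

**Example 2.7** Let $p=\infty$, $k\ge1$, and let $P$ be regular. For sufficiently small $\omega>0$, let $Q$ have density proportional to

$$\frac{1+\omega^{k+1/2}\cos(x/\omega)}{\cosh(\omega x)} .$$

Then $\delta_n(P,Q)\to0$ if and only if $\alpha>d/(2k+2)$.

## 3 Proofs.

The positive constants $c,C$ do not depend on $n$, on $f$, or on the choice of laws in $\Theta$. We write $D$ for differentiation.

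*Proof of Lemma 2.1.* For a given number of actions the arrays form a convex set. Its support function is

$$V_P(\pi)=\sup_\phi\sum_i\int\pi_i(D)\phi_i\,dP ,$$

where $\pi=(\pi_i)$ is a family of polynomials of degree at most $k$. By separation,

$$P\succeq_kQ\quad\Longleftrightarrow\quad V_P(\pi)\ge V_Q(\pi)\ \text{ for all }\pi. \tag{1}$$

For regular $P$, integration by parts and approximation of measurable rules by smooth ones give

$$V_P(\pi)=\mathbf E\max_i\Big(\pi_{i0}+\sum_{a=1}^k\pi_{ia}s_{P,a}(\xi)\Big).$$

Finite maxima of affine functions determine the convex order, so (i) follows.

A log-concave density $g$ has bounded variation. For $k=1$ the same argument shows that $V_P(\pi)$ is the mass of the measure $\max_i(\pi_{i0}\,g\,dx-\pi_{i1}\,dg)$. On the half-plane $x_0\ge0$, a finite maximum of linear forms is a linear form plus a nonnegative combination of functions $(x_1-bx_0)_+$. The integral of the linear form does not depend on $P$. It therefore suffices to compare the masses of $(-dg-bg\,dx)_+$ for $b\in\mathbb R$.

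By log-concavity, $-dg-bg\,dx$ changes sign at most once, from negative to positive. Hence the mass in question equals

$$\sup_{0<u<1}\{L_P(u)-b(1-u)\}.$$

Since $L_P$ and $L_Q$ are concave, Legendre duality gives (ii). □

All positive results rest on the next theorem. Its hypothesis concerns one pixel only.

**Theorem 3.1** *Let $\Theta$ be a single law or $\Theta_R$, let $Q$ be regular, and let $k\ge1$. Suppose that for every $N>k$ there are $h_0,C>0$ and*

- *bounded functions $\psi_1,\dots,\psi_k$;*
- *for each $0<\theta<h_0$, a Markov kernel $K_\theta$ and $Q$-centred functions $\gamma_{k+1},\dots,\gamma_N$, whose $Q$-moments of each order are bounded uniformly in $\theta$,*

*such that for $P\in\Theta$, $|h|\le h_0$ and $1\le a\le k$,*

$$\Big|\int\psi_a\,dP_h-h^a\Big|\le C|h|^N, \tag{2}$$

$$\Big\|Q_h-(1-\theta)K_\theta P_h-\theta Q-\sum_{b=k+1}^Nh^b\gamma_bQ\Big\|\le C(|h|^N+\theta^N). \tag{3}$$

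*If $\alpha/d>\max\{1/p,\,1/(2k+2)\}$, then $\delta_n(\Theta,Q)\to0$.*

*Proof.* Throughout, $n$ is large.

*Step 1. Blocks and a preliminary estimate.* Colour the pixels black and white according to the parity of their first index. Divide $[0,1]^d$ into dyadic cubes of $2m$ pixels, where $m\asymp n^\kappa$ and $\kappa>0$ is small. A *block* $B$ consists of the $m$ pixels of one colour in one cube.

Let $\mathcal P$ be the space of polynomials in the pixel index of degree less than $r$ in each coordinate. Put

$$\rho_B=n^{-1}+\inf_{g\in\mathcal P}\max_{j\in B}|f_j-g_j| .$$

By the Whitney estimate (see DeVore and Popov (1988)), there is a piecewise polynomial $\tilde f$ of this degree on the cubes with

$$\|f-\tilde f\|_{L^p}\le Cw_r(f,(2m/n)^{1/d})_p\le C(m/n)^{\alpha/d}.$$

Its pixel means on each block belong to $\mathcal P$. With $t=\min\{p,2k+2\}$, Jensen's inequality gives

$$\Big(\sum_B\rho_B^{2k+2}\Big)^{1/(2k+2)}\le Cm^{\alpha/d}n^{1/t-\alpha/d}+n^{-1/2}\le m^{-10}, \tag{4}$$

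provided $\kappa$ is small enough.

Since $\alpha>d/p$, the ball $\mathcal B$ is bounded in a Hölder space of positive exponent. For a known error law, the derivative of $x\mapsto\mathbf E\arctan(x+\xi)$ is bounded away from zero on bounded sets. In each dyadic cube of about $\sqrt n$ pixels, average $\arctan y_j$ over the white pixels. Truncate the average to its possible range of expectations and invert this function. For $\Theta_R$, average the $y_j$ themselves.

By Hoeffding's inequality, the resulting estimate satisfies $\max_j|\hat f_j-f_j|\le n^{-c}$ with probability $1-o(1)$. Fix $\kappa$ so small that $n^{-c}\le1/m$ and $\hat f$ is constant on blocks.

We now condition on the white data and subtract $\hat f$ from the black data. It suffices to solve the following problem. We observe independent $y_j=h_j+\xi_j$ with $|h_j|\le1/m$, and on each block $h$ is within $\rho_B$ of $\mathcal P$. We must produce the law $\bigotimes Q_{h_j}$ with error $o(1)$.

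Indeed, after $\hat f$ is added back, the white data and the black outputs are jointly within $o(1)$ of independent samples, the black one having noise $Q$. We then compute a new preliminary estimate from the black outputs and convert the white data in the same way. This exchange of two halves is taken from Nussbaum (1996).

*Step 2. Three kinds of pixels.* Put $\theta=m^{-1/100}$ and fix $N>\max\{k,300/\kappa\}$. An error $O(n^{-2})$ for one pixel or block will be called *negligible*.

Truncating $\gamma_b$ at level $1/(4\theta)$ and centring again changes it by $O(\theta^N)$ in $L^1(Q)$. Thus (3) gives, up to a negligible error,

$$Q_h=(1-\theta)K_\theta P_h+\frac\theta2\,Q+\frac\theta2\,Q^*_h,\qquad |h|\le 1/m, \tag{5}$$

where

$$Q_h^*=(1+G(h,\cdot))Q,\qquad G(h,x)=\sum_{b=k+1}^Nh^bg_b(x).$$

The $g_b$ are $Q$-centred and bounded by $\theta^{-2}$. In particular $|G(h,x)|\le1/2$, so $Q_h^*$ is a probability measure.

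Independently of the data and of each other, declare the pixels *ordinary*, *spare* or *correcting*, with probabilities $1-\theta$, $\theta/2$, $\theta/2$. An ordinary pixel outputs a draw from $K_\theta(\cdot|y_j)$. A spare pixel outputs a fresh draw from $Q$, so its observation remains available.

By (5), it suffices to produce $\bigotimes Q^*_{h_j}$ on the correcting pixels, conditionally on the labels, using only spare and correcting observations.

Assign each spare pixel of a block uniformly at random to one of $N+1$ groups, numbered $0,\dots,N$. A block is a product grid, so $\mathcal P$ has a uniformly bounded basis that is orthonormal for the uniform probability on the block. By Hoeffding's inequality, with probability $1-o(1)$ every group in every block has at most $\theta m$ elements, and its unnormalized Gram matrix in this basis is at least $c\theta m$ times the identity. Fix such labels and one block, and write $\rho=\rho_B$.

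Fit a polynomial from $\mathcal P$ by least squares to the values $\psi_1(y_j)$ in group $i$. Let $w^i$ be the vector of its values at the correcting pixels, and let $u^i=\mathbf Ew^i$. The vectors $w^i$ are independent of each other and of the correcting observations.

The fit reproduces $\mathcal P$ and has weights bounded by $C/(\theta m)$. Hence (2) and Hoeffding's inequality give

$$|w^i|_\infty\le C,\qquad|u^i-h|_\infty\le C\rho,\qquad\mathbf P(|w^i|_\infty>m^{-0.4})\le2m\,e^{-cm^{0.19}} . \tag{6}$$

*Step 3. The correcting kernel.* Let $T_z(h,x)$ be the Taylor polynomial of degree $k$ of $G(\cdot,x)$ at $z$, evaluated at $h$. Then $T_0=0$ and

$$\partial_zT_z(h,x)=\partial^{k+1}_zG(z,x)\,(h-z)^k/k!\,. \tag{7}$$

Put

$$U_{v,z}=T_z+(v-z)\,\partial_zT_z .$$

This is a polynomial of degree at most $k$ in $h$. Replace each $h^a$, $a\ge1$, by $\psi_a(y)$, and call the result $\hat U_{v,z}(y,x)$. It is $Q$-centred in $x$. Since $U_{v,z}$ is the first order expansion of $T_v=U_{v,v}$ about $z$, we have for complex $|v|,|z|\le1$

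$$|\hat U_{v,z}|\le C\theta^{-2}(|v|+|z|),\qquad|\hat U_{v,z}-\hat U_{v,v}|\le C\theta^{-2}|v-z|^2 . \tag{8}$$

For vectors $v,z$ indexed by the correcting pixels, define the measure of mass one

$$F_{v,z}=\bigotimes_j\big(1+\hat U_{v_j,z_j}(y_j,\cdot)\big)Q .$$

Let $v$ be real with $|v|_\infty\le m^{-0.4}$, and let $z$ be complex with $|z|_\infty\le m^{-0.3}$. By (8), $F_{v,v}$ is a probability measure and

$$\frac{dF_{v,z}}{dF_{v,v}}=\prod_j(1+e_j),\qquad|e_j|\le Cm^{-0.58}.$$

The $e_j$ are independent and centred under $F_{v,v}$. Consequently

$$\|F_{v,z}\|\le\Big\|\frac{dF_{v,z}}{dF_{v,v}}\Big\|_{L^2(F_{v,v})}\le\exp(Cm^{-0.16})\le2 . \tag{9}$$

For real $z$ the logarithm of this density is $\sum e_j+O(m^{-0.16})$. Hoeffding's inequality then gives, for each fixed $\epsilon>0$,

$$F_{v,v}\Big(\Big|\frac{dF_{v,z}}{dF_{v,v}}-1\Big|>\epsilon\Big)\le2e^{-c(\epsilon)m^{0.16}} . \tag{10}$$

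For nonempty $I\subset\{1,\dots,N\}$ put

$$\beta_I=\frac{(-1)^{N-|I|}|I|^N}{N!},\qquad w^I=\frac1{|I|}\sum_{i\in I}w^i,\qquad u^I=\mathbf Ew^I .$$

Note that $\sum_I\beta_I=1$. If $|w^i|_\infty\le m^{-0.4}$ for all $0\le i\le N$, take $v=w^0$ and form

$$F^*=\sum_I\beta_IF_{v,w^I}.$$

The correcting pixels output a draw from the normalized positive part of $F^*$. If some $w^i$ violates the bound, they output zeros. The weights $\beta_I$ are a higher order version of the jackknife of Quenouille (1956). Positive parts of signed kernels are also used by Lou, Bresler and Pananjady (2024).

Apply (10) with $\epsilon=(2\sum|\beta_I|)^{-1}$. Outside a set of exponentially small $F_{v,v}$-measure, the density of $F^*$ is at least $1/2$. By (9) and the Cauchy–Schwarz inequality, the negative mass of $F^*$ is negligible. A signed measure of mass one differs from its normalized positive part by twice its negative mass. We may therefore compute with $F^*$.

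*Step 4. Averaging over $w^1,\dots,w^N$.* Let $H$ be a polynomial of degree at most $N$. Apply the polarization identity to the homogeneous polynomial $t^NH(w/t)$ and the points $(1,w^1),\dots,(1,w^N)$. It shows that $\sum_I\beta_IH(w^I)$ is affine in each $w^i$ separately. By independence,

$$\mathbf E\sum_I\beta_IH(w^I)=\sum_I\beta_IH(u^I). \tag{11}$$

Fix the correcting observations and $v$, with $|v|_\infty\le m^{-0.4}$. Let $H$ be the Taylor polynomial of degree $N$ at $0$ of the measure-valued map $z\mapsto F_{v,z}$. By (9) and Cauchy's estimate on complex lines, the homogeneous part of degree $a$ of this map has norm at most $2(m^{0.3}|z|_\infty)^a$. Hence

$$\|F_{v,z}-H(z)\|\le4m^{-N/10}\quad\text{for }|z|_\infty\le m^{-0.4},$$

and $\|H(z)\|\le Cm^N$ for $|z|_\infty\le C$.

Combine these bounds with (6) and (11). After averaging over $w^1,\dots,w^N$, the output law is, up to a negligible error,

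$$\sum_I\beta_IF_{v,u^I}.$$

*Step 5. The remaining error.* Fix $I$ and put $z=u^I$. By (2), averaging $F_{v,z}$ over the correcting observations gives

$$\bigotimes_j(1+U_{v_j,z_j}(h_j,\cdot))Q$$

up to a negligible error. The density of this measure with respect to $\bigotimes Q^*_{h_j}$ is

$$\prod_j\big(1+a_j+(v_j-u^0_j)b_j\big), \tag{12}$$

where

$$b_j=\frac{\partial_zT_{z_j}(h_j,x_j)}{1+G(h_j,x_j)},\qquad a_j=\frac{T_{z_j}(h_j,x_j)-G(h_j,x_j)}{1+G(h_j,x_j)}+(u_j^0-z_j)b_j .$$

These functions do not depend on $v$. By (6), (7) and Taylor's formula,

$$|b_j|\le C\theta^{-2}\rho^k,\qquad|a_j|\le C\theta^{-2}\rho^{k+1}.$$

Since $\rho\le m^{-10}$, the product (12) is a bounded probability density for every possible value of $v$. By (6), the restriction on $v$ can thus be dropped at negligible cost.

Now average over $v$. The terms $(v_j-u_j^0)b_j$ have mean zero. Uniformly in $x$, the mean of (12) is therefore

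$$1+O(m\theta^{-2}\rho^{k+1}+m^2\theta^{-4}\rho^{2k})=1+O(m^3\rho^{k+1}).$$

The same bound holds after summation with the weights $\beta_I$, and the sum is again a probability density.

Thus the output of block $B$ is negligibly far from a law whose $\chi^2$ divergence from $\bigotimes Q^*_{h_j}$ is at most $Cm^6\rho_B^{2k+2}$. Given the labels, the blocks are independent. The total divergence is at most

$$\exp\Big(Cm^6\sum_B\rho_B^{2k+2}\Big)-1,$$

which tends to zero by (4). The negligible errors sum to $O(1/n)$. □

Two observations will help to check the hypotheses of Theorem 3.1.

**(A)** For a single law $P$, condition (2) always holds. The distributional derivatives $P,P',\dots,P^{(N)}$ are linearly independent, because the characteristic function of $P$ does not vanish near zero. Hence there are $\psi_0,\dots,\psi_N\in C_c^\infty$ with $\int\psi_a^{(b)}dP=a!\,\mathbf 1_{\{a=b\}}$ for $a,b\le N$. Taylor's formula gives (2).

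**(B)** Suppose that a kernel $K$ satisfies $K(\cdot|y)\ge\theta_0Q$ for all $y$ and some $\theta_0>0$. Suppose also that, for small $h$, the law $KP_h$ does not depend on $P\in\Theta$ and has Taylor expansions of all orders in total variation. Assume that the coefficients have $Q$-densities with all moments, and that they agree with those of $Q_h$ up to order $k$. Then (3) holds with $K_\theta=(K-\theta Q)/(1-\theta)$.

The negative results follow by adding up many local decision problems, as in Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018). Fix an even smooth probability density $b$ supported in $(-1,1)$, and put $b_\rho(h)=b(h/\rho)/\rho$.

**Lemma 3.2** *Let $k\ge1$ and $\alpha\le d/(2k)$. For small $|h|$, let $P_{[h]}$ be the law of $h+\xi$, where the law of $\xi$ belongs to $\Theta$ and may depend measurably on $h$. Suppose that there are polynomials $\pi_i$ of degree at most $k$ and a number $V<V_Q(\pi)$ such that*

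$$\sum_i\int\big(\pi_i(-D)b_\rho\big)(h)\Big(\int\tilde\phi_i\,dP_{[h]}\Big)dh\le V \tag{13}$$

*for all small $\rho$ and all measurable $\tilde\phi_i\ge0$ with sum one. Then $\liminf\delta_n(\Theta,Q)>0$. If $\alpha<d/(2k)$, then $\delta_n(\Theta,Q)\to1$.*

*Proof.* Put $\rho=cn^{-\alpha/d}$. Inside pixel $j$ place a rescaled smooth bump with mean $h_j\in[-\rho,\rho]$. The resulting function satisfies $w_r(f,t)_\infty\le C\rho\min\{1,(2^lt)^r\}$, so it belongs to $\mathcal B$ if $c$ is small.

Take the $h_j$ independent and uniform on $[-\rho,\rho]$, and let $y_j\sim P_{[h_j]}$. Choose a rule $\phi$ with

$$V':=\sum_i\int\pi_i(D)\phi_i\,dQ>V .$$

Given a conversion with error at most $\delta$, apply $\phi$ to each output to get an action $i_j$. Put

$$\ell(h,i)=2\rho\,(\pi_i(-D)b_\rho)(h),\qquad T=\frac1n\sum_j\ell(h_j,i_j),\qquad\sigma_n^2=\frac{\rho^{-2k}}n .$$

Note that $|\ell|\le C\rho^{-k}$. The corresponding statistic $T'$ in the exact $Q$ model has mean $V'+o(1)$ and variance at most $C\sigma_n^2$.

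Let $\bar\ell(y_j,i)=\mathbf E(\ell(h_j,i)\mid y_j)$ and $M_j=\max_i\bar\ell(y_j,i)$. By (13), $\mathbf EM_j\le V$. Therefore $T\le V+W$, where

$$W=\frac1n\sum_j\big(\ell(h_j,i_j)-\bar\ell(y_j,i_j)\big)+\frac1n\sum_j(M_j-\mathbf EM_j).$$

Given all observations and actions, the $h_j$ are independent with their posterior laws given $y_j$. The $M_j$ are also independent. Hence $\mathbf EW=0$ and $\mathbf EW^2\le C\sigma_n^2$.

Couple the two models so that $T=T'$ with probability at least $1-\delta$. On this event the centred variable $W-(T'-\mathbf ET')$ is at least $\Delta=(V'-V)/2$, for large $n$. Cantelli's inequality yields

$$\delta\ge\frac{\Delta^2}{\Delta^2+C\sigma_n^2}.$$

The sequence $\sigma_n$ is bounded, and it tends to zero if $\alpha<d/(2k)$. □

*Proof of Theorem 2.2.* (i) By (1) there is a family $\pi$ with $V_P(\pi)<V_Q(\pi)$. Take $P_{[h]}=P_h$. The left side of (13) equals $\sum_i\int\pi_i(D)\phi_i\,dP$ for the smooth rule

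$$\phi_i(x)=\int b_\rho(h)\tilde\phi_i(x+h)\,dh .$$

So Lemma 3.2 applies with $V=V_P(\pi)$. This argument uses only $\alpha\le d/(2k)$.

(ii) If all the deficiencies tend to zero, part (i) gives $P\succeq_kQ*C_\epsilon$ for every $\epsilon$. Letting $\epsilon\to0$ in the array of a fixed rule gives $P\succeq_kQ$.

Conversely, assume $P\succeq_kQ$. Let $\chi$ be the density of $C_\epsilon$, and let $g$ be the density of $Q*C_\epsilon$. We have $|\chi^{(a)}|\le C_a\chi$ and

$$\frac{c\,\chi(x)}{1+u^2}\le\chi(x-u)\le C(1+u^2)\chi(x). \tag{14}$$

Thus $Q*C_\epsilon$ is regular. Since $Q$ has finite variance, $g\asymp\chi$. Write $\|e\|_\chi=\sup|e|/\chi$. As in (A), fix $\eta_0,\dots,\eta_k\in C_c^\infty$ with $\int\eta_b^{(a)}dQ=\mathbf 1_{\{a=b\}}$ for $a,b\le k$.

We claim that there are a rule $\phi$ and finitely many points $x_i$ for which

$$\Big\|\sum_i\chi(\cdot-x_i)\int\phi_i^{(a)}dP-(-1)^ag^{(a)}\Big\|_\chi\quad\text{and}\quad\Big|\sum_i\eta_b(x_i)\int\phi_i^{(a)}dP-\mathbf 1_{\{a=b\}}\Big| \tag{15}$$

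are arbitrarily small for all $a,b\le k$. By the definition of $\succeq_k$, it suffices to prove this with $Q$ in place of $P$.

Let $\zeta$ be smooth, equal to $u$ on $[-T,T]$, and constant on each side of $[-2T,2T]$. We choose it so that $|\zeta(u)|\le|u|$ and its derivatives are bounded uniformly in $T\ge1$. Consider the Banach space valued map

$$\Xi(u)=\big(\chi(\cdot-\zeta(u)),\ \eta_0(\zeta(u)),\dots,\eta_k(\zeta(u))\big).$$

By (14) its derivatives have norm at most $C(1+u^2)$. By dominated convergence, $\int\Xi^{(a)}dQ$ tends as $T\to\infty$ to the values required in (15).

Fix a large $T$. Let $\phi_*$ be the convolution of a smooth compactly supported probability density with $k+1$ copies of $\mathbf 1_{[0,1]}$. For $a\le k$, the $a$-th derivative of

$$\sum_{i\in\mathbb Z}\Xi(i\omega)\,\phi_*(u/\omega-i)$$

is a convex combination of $a$-th difference quotients of $\Xi$ at points within $C\omega$ of $u$. It therefore converges uniformly to $\Xi^{(a)}(u)$ as $\omega\to0$. The points $\zeta(i\omega)$ take only finitely many values. Merging equal points gives the rule and proves the claim.

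Define a kernel by its density

$$K(\cdot|y)=\sum_i\phi_i(y)\Big[\chi(\cdot-x_i)+\sum_{b=0}^k\eta_b(x_i)e_b\Big].$$

Choose the functions $e_b$ so that $\int\partial_y^aK(\cdot|y)\,dP(y)=(-1)^ag^{(a)}$ for $a\le k$. By (15), the matrix of this linear system is close to the identity. Its right sides have integral zero and arbitrarily small $\|\cdot\|_\chi$ norm, so the same holds for the $e_b$.

The $\eta_b$ have fixed compact supports. By (14), once the errors in (15) are small enough, each bracket is a probability density between $\frac12\chi(\cdot-x_i)$ and $\frac32\chi(\cdot-x_i)$. There are finitely many brackets, all comparable to $g$, and their weights $\int\phi_i\,dP_h$ are smooth in $h$. Thus (B) applies with target $Q*C_\epsilon$.

Finally, $\alpha/d>1/(2k+2)$ by the definition of $k$. Observation (A) and Theorem 3.1 complete the proof. □

*Proof of Theorem 2.3.* Strassen (1965) proved that integrable random vectors with $U\le_{cx}V$ admit a coupling with $\mathbf E(V\mid U)=U$. Suppose that $S_Q\le_{cx}tS_P$ with $0<t\le1$. Take such a coupling, and draw $\xi$ and $\xi'$ independently from their conditional laws given $S_P$ and $S_Q$. Then $\xi\sim P$, $\xi'\sim Q$, and

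$$t\,\mathbf E(s_{P,a}(\xi)\mid\xi')=s_{Q,a}(\xi'),\qquad1\le a\le k .$$

The conditional law $K$ of $\xi'$ given $\xi$ satisfies

$$KP_h=\sum_{a=0}^N\frac{h^a}{a!}\,\mathbf E(s_{P,a}(\xi)\mid\xi'=\cdot)\,Q+O(|h|^{N+1}). \tag{16}$$

By Jensen's inequality, the coefficients have all moments.

(i) The kernel $tK+(1-t)Q$ satisfies (B), so Theorem 3.1 applies.

(ii) The negative assertion is Theorem 2.2(i). For $\lambda>\lambda_k$, choose $\lambda'<\lambda$ with $P\succeq_kQ^{\lambda'}$. If $k=1$, then $S_{Q^\lambda}\le_{cx}(\lambda'/\lambda)S_P$, and part (i) applies.

For the Gaussian cases we first construct, for $0<\sigma<\tau$, Markov kernels $\Lambda_\theta$ such that

$$\big\|\mathcal N(h,\tau^2)-(1-\theta)\Lambda_\theta\mathcal N(h,\sigma^2)-\theta\mathcal N(0,\tau^2)\big\|\le C(|h|^N+\theta^N) \tag{17}$$

for $|h|\le1$ and $\theta\le1/2$.

Put $\omega^2=\tau^2-\sigma^2$. For independent $Y\sim\mathcal N(h,\sigma^2)$ and $Z\sim\mathcal N(0,1)$, the variables

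$$X=Y+\omega Z,\qquad W=Y-\sigma^2Z/\omega$$

are independent and normal with mean $h$. The variable $W=w(Y,X)$ is linear in $(Y,X)$. Let $H_a$ be the rescaled Hermite polynomials with $\mathbf EH_a(W)=h^a$, and let $\varphi_\omega$ be the $\mathcal N(0,\omega^2)$ density. Define a polynomial $\Pi$ by

$$\Pi(y,x)\varphi_\omega(x-y)=\sum_{a=0}^N\frac1{a!}\,\partial_x^a\big[H_a(w(y,x))\varphi_\omega(x-y)\big].$$

This signed kernel has mass one. It maps $\mathcal N(h,\sigma^2)$ to the density $\sum_{a\le N}h^a\varphi_\tau^{(a)}(x-h)/a!$, which is within $O(|h|^{N+1})$ of $\varphi_\tau$ in $L^1$.

Let $\Lambda_\theta$ be the normalized positive part of

$$(1-\theta\Pi(y,x))\,\varphi_\omega(x-y)/(1-\theta).$$

Since $(\theta\Pi-1)_+\le\theta^N|\Pi|^N$, the expected negative mass is $O(\theta^N)$. This proves (17).

Suppose that $P=\mathcal N(0,\sigma^2)$. By scaling, $\mathcal N(0,\tau^2)\succeq_kQ^\lambda$ for $\tau=\sigma\lambda/\lambda'$. Let $K$ be the kernel (16) for this pair, with $t=1$. Then (16) and (17) give (3) for $K_\theta=K\Lambda_\theta$.

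Suppose instead that $Q^{\lambda'}=\mathcal N(0,\sigma^2)$ and $Q^\lambda=\mathcal N(0,\tau^2)$. By (16),

$$KP_h=\mathcal N(h,\sigma^2)+\sum_{b=k+1}^Nh^b\gamma'_b\,\mathcal N(0,\sigma^2)+O(|h|^{N+1}),$$

where the $\gamma'_b$ are centred and have all moments. Take $K_\theta=\Lambda_\theta K$. On the measure $\gamma_b'\,\mathcal N(0,\sigma^2)$, replacing $\Lambda_\theta$ by the signed kernel costs at most $C\theta^N\mathbf E|\gamma'_b(Y)||\Pi(Y,X)|^N$. Hence (3) holds with

$$\gamma_b(X)=-\mathbf E\big((1-\theta\Pi(Y,X))\gamma_b'(Y)\mid X\big),$$

where the expectations are taken at $h=0$. These functions are centred, and their moments are bounded uniformly in $\theta$. In both cases Theorem 3.1 applies. □

*Proof of Corollary 2.4.* We have $L_{\mathcal N(0,\lambda^2)}=(\varphi\circ\Phi^{-1})/\lambda$. The negative assertion thus follows from Lemma 2.1(ii) and Theorem 2.2(i).

Let $\lambda>\lambda_*$, and choose $\epsilon>0$ with $\lambda'=(\lambda_*^2+\epsilon^2)^{1/2}<\lambda$. Add independent $\mathcal N(0,\epsilon^2)$ errors to the data. The new law $P'$ is log-concave. It is also regular, because $s_{P',a}$ is a conditional expectation of a polynomial in the added error.

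Moreover, $P'$ is the law of a $\lambda'$-Lipschitz function of a standard normal vector in the plane. The Gaussian isoperimetric inequality (Borell (1975)) gives

$$\Phi^{-1}(F_{P'}(x+t))\ge\Phi^{-1}(F_{P'}(x))+t/\lambda',\qquad t>0 .$$

Differentiating yields $L_{P'}\ge L_{\mathcal N(0,\lambda'^2)}$. Now apply Lemma 2.1(ii) and Theorem 2.3(ii). □

*Proof of Theorem 2.5.* For the positive assertion choose $R<R'<1/\sup|s_{Q,1}|$, and let $\psi_1(y)$ be $y$ truncated to $[-R',R']$. Then $\int\psi_1\,dP_h=h$ for all $P\in\Theta_R$ and $|h|\le R'-R$. The kernel

$$K(\cdot|y)=(1+\psi_1(y)s_{Q,1})Q$$

satisfies (B) with $k=1$, so Theorem 3.1 applies.

For the negative assertions we use Lemma 3.2 with two actions and $\pi_2=0$. For $\Theta_R$, fix $0<R'<R$ and let $P_{[h]}$ be the law on $\{-R',R'\}$ with mean $h$. For small $h$ the corresponding error law belongs to $\Theta_R$. We have

$$\int\tilde\phi_1\,dP_{[h]}=a_0+a_1h,\qquad|a_1|\le a_0/R' .$$

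In (i), choose $R'$ with $\sup|s_{Q,1}|>1/R'$, and take $\pi_1(D)=\pm D-1/R'$. Then (13) holds with $V=0$. For one of the signs, $V_Q(\pi)=\mathbf E(\pm s_{Q,1}-1/R')_+>0$.

In (ii), take $\pi_1(D)=D^2$. Again (13) holds with $V=0$. The second distributional derivative of $Q$ is not zero, so $V_Q(\pi)>0$.

In (iii), let $P_{[h]}$ put masses $\epsilon/2\pm h/(2T)$ at $\pm T$ and the rest at $0$. For any $T$, the error law belongs to $\Theta$ when $\epsilon$ and then $|h|$ are small enough. With $\pi_1(D)=D$, condition (13) holds with $V=1/(2T)$. For large $T$ this is less than the positive quantity $V_Q(\pi)$. □

*Proof of Proposition 2.6.* If $Q=P*\nu$, add independent errors with law $\nu$.

Conversely, $\mathcal B$ contains the functions supported in one fixed pixel that are smooth bumps with mean $|h|\le H_n=cn^{1/p-\alpha/d}$, and $H_n\to\infty$. Take $h$ uniform on $[-H_n,H_n]$. Let $y=h+\xi$ and $X$ be the observation and the output at this pixel.

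The law of $(y,\xi)$ is within $o(1)$ of the product of the uniform law and $P$. Since $X-h=\xi+(X-y)$, a vanishing deficiency gives probability measures $\nu_n$ with $\|Q-P*\nu_n\|\to0$. The sequence $\nu_n$ is then tight, and any weak limit point satisfies $Q=P*\nu$. □

*Proof for Example 2.7.* All the functions $s_{Q,a}$ are bounded, and $|s_{Q,a}|\le C\omega^{1/2}$ for $1\le a\le k$. Take fixed functions $\psi_a$ from (A). For small $\omega$ the kernel

$$K(\cdot|y)=\Big(1+\sum_{a=1}^k\psi_a(y)s_{Q,a}/a!\Big)Q$$

is at least $Q/2$ and satisfies (B). Theorem 3.1 gives $\delta_n(P,Q)\to0$ for $\alpha>d/(2k+2)$.

On the other hand, $\mathbf E|s_{Q,k+1}|\ge c\omega^{-1/2}-C$. For small $\omega$ this exceeds $\mathbf E|s_{P,k+1}|$, so $P\succeq_{k+1}Q$ fails by Lemma 2.1(i). The proof of Theorem 2.2(i) then gives $\liminf\delta_n(P,Q)>0$ for $\alpha\le d/(2k+2)$. □
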